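\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Containing a hidden spread without recovery on low-degree networks: how close can an efficient policy come to a genie?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An outbreak starts at one unknown node of a known contact network. Each day a limited number of nodes are tested, and those found positive are isolated. We prove a non-myopic guarantee for this partially observable control problem. It holds for a spread with a latent period, no recovery and exact same-day tests, on every static network with $N$ nodes and maximum degree at most $\ln N$. Take any policy that performs $B$ tests a day for $T$ days, and let a genie reveal the whole state to it after its first positive result. We construct a polynomial-time policy, with no genie, whose expected final outbreak size is at most $1+o(1)$ times as large. It uses $BT\,N^{o(1)}$ tests a day and may keep testing after day $T$. If the network has edge expansion $\phi$, then $B\phi^{-2}N^{o(1)}$ tests a day suffice, even for $T=\infty$. The exponent of $T$ is optimal already for deterministic spread: lowering it is impossible against the genie, and NP-hard against ordinary policies. We deduce that $N^{1/2+o(1)}$ tests a day hold the expected outbreak to $\sqrt N$ nodes on every network in this class, and that vertex-transitive expanders require $N^{1/2-o(1)}$. In contrast, there are networks on which testing the nodes of highest reward fails with order $N/\ln^2N$ tests a day, despite a correct prior and exact inference.
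\end{abstract}

\section{Introduction}

Testing and isolation can stop a disease without restricting healthy people, but the tests must be placed before it is known where the infection is. A test may remove an infectious node from the contact network, and its result also changes what is known about the other nodes. We ask how well an efficient policy can manage these two effects on a general network, measured by the number of nodes that are eventually infected.

Chen, Nikpey, Kim, Sarkar and Saeedi-Bidokhti \cite{chen} posed this problem for a compartmental process with a daily test budget. They use supermodularity to approximate the best choice for a single day, given the infection probabilities. On a line network with a wrong prior, they show that testing only the nodes of highest reward (exploitation) can be much worse than adding random tests (exploration). They leave the global optimization unsolved, and suggest genie-aided comparisons as a route to fundamental bounds. The problem is a partially observable Markov decision process. It has been approached through a simplified spread model \cite{singh}, through reinforcement learning \cite{meirom}, and through approximation algorithms for a one-step objective \cite{li}. We know of no earlier guarantee on the final outbreak size for a polynomial-time policy on general networks.

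More is known when the state is visible. The budget needed to cure an epidemic quickly is governed by the CutWidth of the network \cite{dot1,dot2}. The firefighter problem, in which healthy nodes are protected against a visible spread, has approximation algorithms \cite{anshelevich} and sharp results on graphs of polynomial growth \cite{abk}. These results need not survive when the state is hidden. Hoffmann and Caramanis \cite{hc} show that noisy observations can make curing a binary tree drastically more expensive. In our setting the state is hidden, the tests are the only observations, and healthy nodes cannot be removed.

The two ends of our problem have been studied separately. One is the choice of nodes to monitor, in order to detect an outbreak \cite{leskovec} or estimate its size \cite{mishra}. The other is the choice of a small cut around a known infected set \cite{hkps}. The difficulty lies between them. After the first alarm, a single case is known. The infected set may be far larger than the budget and may contain very long chains of transmission. It must be surrounded within $o(\ln N)$ days, since in $\ln N$ days it can grow by a power of $N$.

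Our solution to this middle step combines several known tools. The weight updates follow the ideas of Littlestone's Winnow \cite{littlestone} and Clarkson's reweighting method \cite{clarkson}. The tradeoff between the boundary and the volume of a cut is the Lagrangian one of \cite{hkps}. Concentration of transmission times comes from Talagrand's inequality \cite{talagrand}. Monitored nodes are chosen greedily from simulated outbreaks, as in \cite{leskovec}.

\paragraph{Our Contributions}
All results concern one source, no recovery, exact same-day tests, and a known static network of maximum degree at most $\ln N$.
\begin{itemize}
\item We give a polynomial-time policy that matches, within a factor $1+o(1)$, the expected final outbreak size of every genie-aided policy with $B$ tests a day for $T$ days. It uses $BT\,N^{o(1)}$ tests a day (Theorem~\ref{thm:main}). With edge expansion $\phi$, the factor $T$ can be replaced by $\phi^{-2}$, and the competitor may test forever (Theorem~\ref{thm:exp}).
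\item We determine the worst-case budget for containment. It is $N^{1/2+o(1)}$, and vertex-transitive expanders are extremal (Theorem~\ref{thm:sqrt}).
\item We show that exploitation can need an almost linear budget on a network with several components, even with a correct prior and exact inference (Theorem~\ref{thm:exploit}).
\item We show that the factor $T$ is necessary for two separate reasons, both already for deterministic spread. Up to a factor $\ln^2N$, it is the price of not seeing the state (Theorem~\ref{thm:genie}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy can replace it by $T^{1-\delta}$, even against competitors without a genie (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Modeling}

We use the model of \cite{chen} with recovery rate zero and a static network $G=(V,E)$. It has $N$ nodes and maximum degree at most $\Delta$, where $3\le\Delta\le\ln N$. Graph distance is denoted by $d$, and $S^{+j}$ is the set of nodes within distance $j$ of $S$. The \emph{boundary} $\partial S$ consists of the nodes of $S$ that have a neighbor outside $S$. Table~\ref{tab} lists the main notation.

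\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
Notation & Definition\\ \hline
$C$ & final number of infected nodes\\
$\tau(x,y)$ & uncontrolled transmission time from $x$ to $y$\\
$A(t)$ & nodes infectious on day $t$, without control\\
$I(t)$ & nodes infected by the end of day $t$, without control\\
$t_X$ & first day on which $A(t)$ meets $X$\\
$m_k(I)$ & smallest size of a set $S\supseteq I$ with $|\partial S|\le k$\\
$\OPT(B,T)$ & best $\E[C]$ with a genie and $B$ tests a day for $T$ days\\ \hline
\end{tabular}
\caption{Main notation}\label{tab}
\end{table}

A source $o$ is drawn from a known prior and is infectious on day $0$. Each day the policy first chooses a batch of nodes and tests them. A test is positive exactly when the node is infectious, and a positive node is at once isolated for good. An isolated node counts as positive if it is chosen again. Then each infectious node that is not isolated infects each susceptible neighbor independently with probability $\beta\in(0,1]$. A node $v$ infected on day $t$ becomes infectious on day $t+\ell_v$. The $\ell_v$ are independent and identically distributed: either $\ell_v\equiv1$ (no latent state), or $\ell_v-1$ is geometric with parameter $\lambda$. The constants $\beta$ and $\lambda$ are known. Asymptotic notation refers to $N\to\infty$, and is uniform in the network, the prior and the budgets.

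It is convenient to draw the randomness in advance. Let $g_{uv}\ge0$ be the number of failed attempts before $u$ first succeeds along the edge $uv$. Give the directed edge $(u,v)$ the \emph{delay} $g_{uv}+\ell_v\ge1$. Let $\tau(x,y)$ be the least total delay of a path from $x$ to $y$, and call a minimizing path a geodesic. Without control, the infectious set on day $t$ is $A(t)=\{v:\tau(o,v)\le t\}$. Let $I(t)$ be the set infected by the end of day $t$ without control, with $I(-1)=\{o\}$ and $I(\infty)$ the component of $o$. Then
\begin{equation}\label{eq:speed}
A(t)\subseteq I(t-1),\qquad I(t+j)\subseteq A(t)^{+(j+1)}\qquad(t,j\ge0).
\end{equation}
Under any policy, no node is infected earlier than it is without control, and the two processes agree until the first positive result.

The objective is $\E[C]$, where $C$ is the number of nodes ever infected. Policies may be randomized. An \emph{ordinary} policy sees only its test results. A \emph{genie-aided} policy is also told the source and all delays, from the day after its first positive result. Let $\OPT(B,T)$ be the infimum of $\E[C]$ over genie-aided policies that test at most $B$ nodes on each of the days $0,\dots,T-1$ and none afterwards. We allow $T=\infty$. No ordinary policy with this budget does better than $\OPT(B,T)$.

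\subsection{A Genie-Aided Lower Bound}

For a set $X$ of \emph{sentinels}, let $t_X=\min_{x\in X}\tau(o,x)$. Define
\begin{equation}\label{eq:gamma}
m_k(I)=\min\{|S|:S\supseteq I,\ |\partial S|\le k\},\qquad
\Gamma(k)=\min_{1\le|X|\le k}\E\big[m_k(I(t_X-1))\big].
\end{equation}
Thus $\Gamma(k)$ is the outbreak size achieved by $k$ sentinels, followed by a cordon of $k$ nodes that is placed instantly and with full knowledge. The next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lower}
$\Gamma(BT)\le\OPT(B,T)$.
\end{lemma}

\section{Exploration and the Cordon Policy}

Our policy does not try to identify every infected node. It keeps a list of candidate pieces of the outbreak, uses random tests to refute the wrong ones, and surrounds the rest by a cheap cut.

\subsection{A Short Description of Long Transmission Chains}

The policy draws its own independent copy of all delays. Let $\tau'$ denote the resulting transmission times. Let $\cZ$ consist of
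\begin{itemize}
\item all \emph{simulated balls} $D(x,\rho)=\{z:\tau'(x,z)\le\rho\}$ with $x\in V$ and $\rho\ge0$;
\item the node sets of all paths with at most $\ln N/\ln\Delta$ edges.
\end{itemize}
Every member of $\cZ$ is connected. There are at most $N^2$ distinct balls and $2N^2$ paths, so $|\cZ|\le3N^2$. A \emph{chain} from $x$ to $y$ is a sequence of sets in which the first contains $x$, the last contains $y$, and consecutive sets intersect.

\begin{lemma}\label{lem:chain}
There is an integer $p=O(\ln\ln N)$ such that, with probability $1-O(N^{-2})$, the following holds for every $t$. Any two nodes of $A(t)$ are joined by a chain of at most $p$ members of $\cZ$, all contained in $A(t)$.
\end{lemma}

The proof is in Appendix~\ref{app:chain}. A geodesic with remaining time $a$ can be covered, except for a final part of duration about $\sqrt a$, by one simulated ball that is entirely infected. Iterating this gives the doubly logarithmic bound.

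\subsection{The Policy}

Given an integer $k\ge1$, set
\begin{gather*}
\epsilon=\frac1{\ln N},\qquad Q=\big\lceil e^{(\ln N)^{2/3}}\big\rceil,\qquad r=\Big\lceil\frac{\ln(4N^2)}{\ln Q}\Big\rceil,\qquad J=pr^2,\\
M=\frac{4(J+1)}{\epsilon},\qquad W=2JQ\Delta Mk,\qquad b=\lceil6WMQ\ln N\rceil .
\end{gather*}
The exploration will last $J=O((\ln N)^{2/3}\ln\ln N)$ days. For a guess $s$ of the final outbreak size, the cost of a set is
\[
f(S)=|\partial S|+\kappa|S|,\qquad \kappa=\frac{(J+1)k}{\epsilon s}.
\]
Algorithm~\ref{alg:enclose} maintains a set $S$ and a weight $\omega(Z)$ for each $Z\in\cZ$. The \emph{load} of a node $v$ is $\sum_{Z\ni v}\omega(Z)$. At every moment, $H$ denotes the set of nodes outside $S$ with load at least $1$. Algorithm~\ref{alg:policy} is the complete policy.

\begin{algorithm}[ht]
\caption{Enclosure}\label{alg:enclose}
\begin{algorithmic}
\State Input a positive node $x_0$, and $k$, $s$. Set $S=\{x_0\}$ and $\omega(Z)=1/(4N^2)$ for all $Z\in\cZ$.
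\State {\bf Repeat} for $pr$ phases:
\State \quad{\bf Step 1}: Multiply by $Q$ the weight of each $Z$ that contains a node of $S^{+1}\setminus S$.
\State \quad{\bf Repeat} on each of $r$ days, staying idle if $H=\emptyset$:
\State \qquad{\bf Step 2}: Let $n=|H|$. Test $b$ nodes drawn independently and uniformly from $H$. Set $\omega(Z)=0$ for each $Z$ that contains a node found negative.
\State \qquad{\bf Step 3}: Replace $S$ by a set $S'\supseteq S$ that minimizes $f(S')+(MkQ/n)\,|H\setminus S'|$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Cordon Policy}\label{alg:policy}
\begin{algorithmic}
\State Input $k$ and a sentinel set $X$ with $1\le|X|\le k$.
\State {\bf Step 1}: Test $X^{+(J+1)}$ daily until some node $x_0$ is positive, on day $t_0$.
\State {\bf Step 2}: On days $t_0+1,\dots,t_0+J$, run Algorithm~\ref{alg:enclose} in parallel for all powers of two $s\le N$.
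\State {\bf Step 3}: Discard the runs that end with $|\partial S|>Mk$. On every later day, test $(\partial S)^{+(J+1)}$ for each remaining run.
\end{algorithmic}
\end{algorithm}

After the first alarm, the policy learns only from negative results and computes no posterior probabilities. Throughout, let
\[
\Lambda_0=\exp\big(c_0(\ln N)^{2/3}(\ln\ln N)^2\big),\qquad\Lambda=\Lambda_0^2=N^{o(1)},
\]
where $c_0$ is a sufficiently large constant. Note that $\Lambda_0$ exceeds every fixed power of $\ln N$.

\begin{proposition}\label{prop:cordon}
Algorithm~\ref{alg:policy} uses at most $k\Lambda_0$ tests and polynomial time per day. For every source, with probability $1-O(N^{-2})$,
\[
C\le(1+\epsilon)\,m_k(I(t_X-1)).
\]
\end{proposition}

{\it Roadmap of proof (Appendix~\ref{app:cordon}): Testing a neighborhood of $X$ gives $J$ days of warning. A fully infected member of $\cZ$ that crosses the boundary of $S$ is never refuted, so its weight grows until it is absorbed into $S$. By Lemma~\ref{lem:chain}, $pr$ phases absorb the whole outbreak. Random tests leave few healthy nodes in $H$, and submodularity then keeps $S$ nearly as cheap as the best cordon.}

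\subsection{Performance Guarantees}

Choosing the sentinels greedily gives the main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every network, every prior and every $k\ge1$, there is an ordinary policy, computable in polynomial time, that uses at most $k\Lambda$ tests a day and has $\E[C]\le(1+o(1))\Gamma(k)$. In particular, with $BT\Lambda$ tests a day,
\[
\E[C]\le(1+o(1))\,\OPT(B,T).
\]
\end{theorem}

Say that $G$ has \emph{edge expansion} $\phi>0$ if at least $\phi\min\{|S|,N-|S|\}$ edges leave every set $S$. On such networks a competitor gains little from a long horizon (Appendix~\ref{app:exp}).

\begin{theorem}\label{thm:exp}
If $G$ has edge expansion $\phi$, then a polynomial-time ordinary policy that is given $\phi$ and uses at most $B\phi^{-2}\Lambda$ tests a day has $\E[C]\le(1+o(1))\,\OPT(B,\infty)$.
\end{theorem}

So whenever $\phi\ge N^{-o(1)}$, neither the hidden state nor the restriction to polynomial time changes the exponent of the budget. The next result identifies the worst case over all networks (Appendix~\ref{app:sqrt}).

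\begin{theorem}\label{thm:sqrt}
\begin{itemize}
\item[(i)] Let $\Lambda\sqrt N\le B\le N$. On every network, a polynomial-time ordinary policy with $B$ tests a day achieves $\E[C]\le\Lambda N/B$ for every source, without knowing the prior.
\item[(ii)] Let $G$ be vertex-transitive with edge expansion bounded below by a positive constant, and let the source be uniform. Then $\OPT(B,\infty)\ge N/(\Lambda B)$ for all $B\geq1$. If $B\le\sqrt N/\Lambda$, then $\OPT(B,\infty)=(1-o(1))N$.
\end{itemize}
\end{theorem}

\section{What Cannot Be Improved}

\subsection{Necessity of Exploration}

The reward of a node in \cite{chen} is the expected number of nodes that it alone infects on the current day. Consider the ideal form of their exploitation policy. It computes each reward exactly, from the correct prior and all earlier results, and tests the $B$ nodes of largest reward.

\begin{theorem}\label{thm:exploit}
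Let $\beta<1$. For infinitely many $N$ there are a $3$-regular network with components of size $n=\Theta(N/\ln^2N)$ and a prior such that, for every $B\le n$, the ideal exploitation policy has $C=n$ with probability $1-o(1)$.
\end{theorem}

With the same budget $B=n$, Theorem~\ref{thm:sqrt}(i) gives $\E[C]=N^{o(1)}$. Exploitation fails here because it spends each day's tests in a single component (Appendix~\ref{app:exploit}).

\subsection{Necessity of the Factor $T$}

The last two theorems use deterministic spread, meaning $\beta=1$ and $\ell_v\equiv1$. In both, $\delta\in(0,1/2)$ is fixed and $T$ is at least a positive power of $N$ that depends on $\delta$.

\begin{theorem}\label{thm:genie}
For deterministic spread and infinitely many $N$, there are a network of maximum degree $3$, a prior and values $B,T$ with the following properties. First, $\OPT(B,T)\le N^\delta$. Second, every ordinary policy with $BT/\ln^2N$ tests a day, for any number of days, has $C\ge N^{1-\delta}$ with probability $1-o(1)$.
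\end{theorem}

{\it Roadmap of proof (Appendix~\ref{app:genie}): By the time the outbreak can be detected, it is advancing along many roads, and one of them needs action within $O(\ln N)$ days. The genie closes that road first and the others later. An ordinary policy cannot tell which road it is.}

\begin{theorem}\label{thm:hard}
For deterministic spread, given a network of maximum degree $4$, a prior and $T$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(i)] Some ordinary policy with $3$ tests a day for $T$ days always has $C\le N^\delta$.
\item[(ii)] Under every ordinary policy with $T^{1-\delta}$ tests a day, at least $N^{1-\delta}$ nodes are infected by day $2T$ with probability $1-o(1)$.
\end{itemize}
Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $T$ in Theorem~\ref{thm:main} cannot be replaced by a smaller power of $T$, even if the competitor has no genie.
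\end{theorem}

{\it Roadmap of proof (Appendix~\ref{app:hard}): Only infected nodes can be isolated. So a policy may want to steer the infection to certain gates, one at a time, and close them before the main wave reaches them all at once. Such steering requires an induced path that is NP-hard to find.}

\section{Conclusions and Future Work}

For a spread without recovery on low-degree networks, a polynomial-time policy matches the outbreak size of a genie-aided one when its daily budget is multiplied by $T\,N^{o(1)}$, and the exponent of $T$ cannot be lowered. On networks with expansion $N^{-o(1)}$ the loss is only $N^{o(1)}$. After the first alarm, $o(\ln N)$ days of exploration suffice, followed by the monitoring of a cut. It remains open whether $\Lambda$ can be made polylogarithmic, and what the right guarantee is with recovery or with delayed results.

\subsection{Impact Statements}

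The results are asymptotic. The factor $\Lambda$ is large at practical sizes, and we report no simulations. Our objective is the final outbreak size, whereas \cite{chen} counts infections up to a horizon, and our policy keeps testing its cordon after day $T$.

The model is also narrower than that of \cite{chen}. The absence of recovery is used twice: a contained outbreak must be bounded by isolated nodes, and old cases must remain positive. A single source makes the infected set connected. The degree bound limits growth during the exploration. Exact same-day results are what allow daily testing to seal a cordon. We make no claim when these assumptions fail, or when the network is unknown or changes over time.

\appendices

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Fix the random choices of the policy. Until its first positive result it follows a fixed schedule, namely the one it would follow if every result were negative. We call this its \emph{default schedule}. Let $X$ be the set of nodes in this schedule, or any single node if the schedule is empty. Then $|X|\le BT$.

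Nobody is isolated before day $t_X$, so the final infected set $S$ contains $I(t_X-1)$. An infected node that is never isolated leaves no neighbor susceptible. Hence every node of $\partial S$ was isolated, and $|\partial S|\le BT$. Therefore $C\ge m_{BT}(I(t_X-1))$. Taking expectations proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\noindent{\bf Step 1}: A good event. Let $c\ge2$ be a large constant and $L=\lceil c\ln N\rceil$. With probability $1-O(N^{-2})$ the following hold, for all $x,y$ in a common component.
\begin{itemize}
\item[(G1)] All variables $g_{uv}$ and $\ell_v$, real and simulated, are at most $L$.
\item[(G2)] Both $\tau(x,y)$ and $\tau'(x,y)$ lie between $d(x,y)$ and $c(d(x,y)+\ln N)$.
\item[(G3)] $|\tau(x,y)-\tau'(x,y)|\le L^2\sqrt{\min\{\tau(x,y),\tau'(x,y)\}}$.
\end{itemize}
The variables have exponential tails, which gives (G1). A Chernoff bound along one shortest path for each pair gives (G2).

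For (G3), truncate all variables at $L$. This changes nothing on (G1). We use Talagrand's inequality \cite[Theorem 4.1.1]{talagrand}: for an event $\mathcal A$ in a product probability space,
\[
\Pr(\mathcal A)\Pr\big(d_{\rm c}(\cdot,\mathcal A)\ge u\big)\le e^{-u^2/4},\qquad
d_{\rm c}(\xi,\mathcal A)=\sup_{\|\alpha\|_2\le1}\ \inf_{\eta\in\mathcal A}\ \sum_{i:\,\xi_i\ne\eta_i}\alpha_i .
\]
Fix $x\ne y$ and an integer $a\ge1$, and let $\mathcal A=\{\tau(x,y)\ge a+L^2\sqrt a\}$. Suppose that $\tau(x,y)\le a$ at $\xi$. A geodesic then has at most $a$ edges, so its delay is a sum of at most $2a$ distinct coordinates, each in $[0,L]$. Every $\eta\in\mathcal A$ differs from $\xi$ in at least $L\sqrt a$ of them. Putting weight $1/\sqrt{2a}$ on these coordinates gives $d_{\rm c}(\xi,\mathcal A)\ge L/\sqrt2$. Since $\tau$ and $\tau'$ are independent copies,
\[
\Pr\big(\tau(x,y)\le a,\ \tau'(x,y)\ge a+L^2\sqrt a\big)\le e^{-L^2/8}.
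\]
The same holds with $\tau$ and $\tau'$ exchanged. A union bound over $x$, $y$ and $a\le2LN$ gives (G3).

\noindent{\bf Step 2}: One jump. Assume (G1)--(G3). Fix $y\in A(t)$ and a geodesic from $o$ to $y$. Let $x$ be a node on it with $a:=\tau(x,y)\ge8c^2L$. Put
\[
\rho=\max\{a-L^2\sqrt a,\ a/c-\ln N\},\qquad\rho'=\max\{a-2L^2\sqrt a,\ a/c^2-2\ln N\}.
\]
Both are nonnegative. If $\tau'(x,z)\le\rho$, then $\tau(x,z)\le a$, by (G3) for the first term of the maximum and by (G2) for the second. Hence $\tau(o,z)\le\tau(o,x)+a=\tau(o,y)\le t$. So $D(x,\rho)\subseteq A(t)$. In the same way, $\tau(x,z)\le\rho'$ implies $\tau'(x,z)\le\rho$.

Let $x'$ be the last node on the geodesic from $x$ to $y$ with $\tau(x,x')\le\rho'$. Then $x,x'\in D(x,\rho)$. Each edge has delay at most $2L$, so either $x'=y$ or
\begin{equation}\label{eq:jump}
\tau(x',y)\le a-\rho'+2L\le\min\Big\{4L^2\sqrt a,\ \Big(1-\frac1{2c^2}\Big)a\Big\}.
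\end{equation}

\noindent{\bf Step 3}: Iteration. Start at $x=o$, where $a\le2LN$. By the first bound in \eqref{eq:jump}, each jump replaces $a/(16L^4)$ by at most its square root. So $a\le32L^4$ after $O(\ln\ln N)$ jumps. By the second bound, $a<8c^2L$ after $O(\ln L)$ further jumps. The rest of the geodesic has $O(\ln N)$ edges, and splits into $O(\ln\Delta)=O(\ln\ln N)$ paths from $\cZ$. This gives a chain from $o$ to $y$ inside $A(t)$. Joining two such chains at $o$ proves the lemma.\qed

\section{Proof of Proposition~\ref{prop:cordon}}\label{app:cordon}

\noindent{\bf Step 1}: Budget and running time. A ball of radius $J+1$ has at most $\Delta^{J+2}$ nodes. So the number of tests on any day is at most $(1+\log_2N)\max\{b,Mk\Delta^{J+2}\}\le k\Lambda_0$.

Let $\chi$ be the indicator of $S$. Then
\[
|\partial S|=\sum_v\Big(\chi(v)-\min_{u\in\{v\}^{+1}}\chi(u)\Big).
\]
A minimum of indicators is supermodular, so $f$ is submodular. Introducing one auxiliary variable for each minimum turns Step 3 of Algorithm~\ref{alg:enclose} into a maximum-weight closure problem, which is solved by a minimum cut \cite{picard}. All other operations clearly take polynomial time.

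\noindent{\bf Step 2}: Early warning. If $t_X=\infty$, then $I(t_X-1)$ is the component of $o$ and the claim is trivial. If $t_X\le J+1$, then $o\in X^{+(J+1)}$. The source is isolated on day $0$, and $C=1$.

Otherwise, follow a geodesic from $o$ to the first sentinel reached. At most $J+1$ of its nodes become infectious after day $t_X-J-1$. So some node of $X^{+(J+1)}$ is infectious on that day, and $t_0+J\le t_X-1$. Fix a set $S^*$ attaining $m_k(I(t_X-1))$. Then $S^*\supseteq I(t_0+J)$. Whatever is isolated in the meantime, the following holds on days $t_0+1,\dots,t_0+J$:
\begin{equation}\label{eq:sandwich}
\text{nodes of $A(t_0)$ are positive, and nodes outside $S^*$ are negative.}
\end{equation}
From now on, condition on the source and on the real and simulated delays, and assume the conclusion of Lemma~\ref{lem:chain}. This fixes $t_0$, $S^*$ and $\cZ$. Consider the run with $s\le|S^*|<2s$. For this run,
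\begin{equation}\label{eq:M}
f(S^*)+(J+1)k\le(J+2)k+2(J+1)k/\epsilon\le Mk .
\end{equation}

\noindent{\bf Step 3}: Invariants. We show that, except with probability $3JN^{-4}$, the following hold throughout the run.
\begin{itemize}
\item[(a)] After $j$ days, $f(S\cup S^*)\le f(S^*)+jk$.
\item[(b)] $|\partial S|\le Mk$.
\item[(c)] During phase $i$, the total weight is at most $1+iQ\Delta Mk\le W$.
\item[(d)] $H=\emptyset$ at the start and at the end of each phase.
\end{itemize}
Initially $S=\{x_0\}\subseteq S^*$ and the total weight is at most $3/4$, so the invariants hold.

At the start of a phase, $S^{+1}\setminus S$ has at most $\Delta Mk$ nodes, by (b). Each has load less than $1$, by (d). So the multiplication adds at most $Q\Delta Mk$ to the total weight. Weights do not increase at any other time, which gives (c).

Now consider a day that begins with $H=H_0$ and $n=|H_0|>0$. Suppose that $Z$ contains more than $n/(WMQ)$ nodes of $H_0\setminus S^*$. By \eqref{eq:sandwich}, it keeps a nonzero weight with probability at most $e^{-b/(WMQ)}\le N^{-6}$. A union bound over $Z$ and over the $J$ days gives the stated exceptional probability. Outside this event, the set $H\subseteq H_0$ that remains after the tests satisfies
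\[
|H\setminus S^*|\le\sum_Z\omega(Z)\,|Z\cap(H_0\setminus S^*)|\le\frac{n}{MQ}.
\]
With $\mu=MkQ/n$, this says that $\mu|H\setminus S^*|\le k$.

Let $S'$ be the minimizer chosen on this day, and put $U=S\cup S^*$. The set $S'\cap U$ contains $S$, so it competes in the minimization. Hence
\[
f(S')-f(S'\cap U)\le\mu\,|(H\cap S')\setminus U|\le k .
\]
By submodularity,
\[
f(S'\cup S^*)=f(S'\cup U)\le f(U)+f(S')-f(S'\cap U)\le f(U)+k,
\]
which gives (a). The set $S'\cup S^*$ also competes. Together with (a) and \eqref{eq:M}, this gives
\[
f(S')+\mu|H\setminus S'|\le f(S'\cup S^*)+k\le Mk .
\]
So (b) holds, and $|H\setminus S'|\le Mk/\mu=n/Q$. Thus $H$ shrinks by a factor $Q$ each day. Since $Q^r>N$, it is empty after $r$ days, which gives (d).

\noindent{\bf Step 4}: The outbreak is enclosed. Let $Z\in\cZ$ be contained in $A(t_0)$, and suppose that it meets $S$ at the start of some phase. We claim that $Z\subseteq S$ after $r$ phases.

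By \eqref{eq:sandwich}, its weight is never set to zero. Since $Z$ is connected, it contains a node of $S^{+1}\setminus S$ as long as $Z\not\subseteq S$. If this is so at the start of all $r$ phases, then its weight reaches $Q^r/(4N^2)\ge1$. All its nodes then have load at least $1$, and (d) forces $Z\subseteq S$ at the end of that phase. This proves the claim.

By Lemma~\ref{lem:chain}, each node of $A(t_0)$ is joined to $x_0$ by a chain of at most $p$ such sets. Hence $A(t_0)\subseteq S$ after $pr$ phases.

\noindent{\bf Step 5}: The cordon holds. By (b), the run is not discarded. No node of $Y=(\partial S)^{+(J+1)}$ transmits after day $t_0+J$, because it is tested daily. By \eqref{eq:speed} and Step 4, every node infected by the end of that day lies in $S^{+(J+1)}\subseteq S\cup Y$. By induction, every later transmission comes from $S\setminus\partial S$ and goes into $S$. So the final infected set lies in $S\cup I(t_0+J)\subseteq S\cup S^*$. By (a),
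\[
C\le\frac{f(S\cup S^*)}{\kappa}\le|S^*|+\frac{(J+1)k}{\kappa}=|S^*|+\epsilon s\le(1+\epsilon)|S^*|.\qed
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that $k\le N$. Put $k'=\lceil2k\ln N\rceil$.

\noindent{\bf Step 1}: A computable substitute for $m_k$. Let $\psi(I)$ be the least integer $s\in[1,N]$ such that
\[
\min_{S\supseteq I}\Big(|S|+\frac{\epsilon s}{k}|\partial S|\Big)\le(1+\epsilon)s .
\]
It can be computed with at most $N$ minimum cuts, and it is nondecreasing in $I$. The value $s=m_k(I)$ satisfies the condition. For any $s$ that satisfies it, the minimizer has $|S|\le(1+\epsilon)s$ and $|\partial S|\le2k/\epsilon\le k'$. Hence
\begin{equation}\label{eq:psi}
\psi(I)\le m_k(I),\qquad m_{k'}(I)\le(1+\epsilon)\psi(I).
\end{equation}

\noindent{\bf Step 2}: Choosing the sentinels. By monotonicity of $\psi$,
\[
F(X):=\E\big[\psi(I(t_X-1))\big]=\E\Big[\min_{x\in X}\psi\big(I(\tau(o,x)-1)\big)\Big].
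\]
Set $F(\emptyset)=N$. Let $\hat F$ be the corresponding average over $N^6$ simulated outbreaks. By Hoeffding's inequality and a union bound over the $2^N$ sets, $|\hat F-F|\le1/N$ everywhere, except with probability $2^{N+1}e^{-2N^2}$.

Let $X^*$ attain $\Gamma(k)$. Starting from $X=\emptyset$, repeat $k'$ times: add a node that decreases $\hat F$ the most. Since $\hat F$ is an average of minima,
\[
\hat F(X)-\hat F(X^*)\le\sum_{x\in X^*}\big(\hat F(X)-\hat F(X\cup\{x\})\big).
\]
So while $\hat F(X)-\hat F(X^*)$ is positive, each step multiplies it by at most $1-1/k$. At the end it is at most $Ne^{-k'/k}\le1/N$. By \eqref{eq:psi}, $F(X)\le F(X^*)+3/N\le\Gamma(k)+3/N$.

\noindent{\bf Step 3}: Conclusion. Run Algorithm~\ref{alg:policy} with $X$ and $k'$. It uses at most
\begin{equation}\label{eq:budget}
\lceil2k\ln N\rceil\Lambda_0\le k\Lambda
\end{equation}
tests a day. Since $C\le N$, Proposition~\ref{prop:cordon} and \eqref{eq:psi} give
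\[
\E[C]\le(1+\epsilon)^2\big(\Gamma(k)+3/N\big)+O(1/N)=(1+o(1))\Gamma(k),
\]
where we used $\Gamma(k)\ge1$. Lemma~\ref{lem:lower} gives the second statement.\qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

With $L$ as in Appendix~\ref{app:chain}, put
\[
T_0=2L\Big\lceil\frac{7\Delta\ln N}{\phi}\Big\rceil,\qquad k_0=\Big\lceil\frac{2\Delta B(2T_0+1)}{\phi}\Big\rceil,\qquad k=(\Delta+1)\lceil\ln N\rceil k_0 .
\]
Since $\phi\le\Delta\le\ln N$, we have $k\le B\phi^{-2}(\ln N)^{O(1)}$. By Theorem~\ref{thm:main} with the budget \eqref{eq:budget}, it suffices to prove
\begin{equation}\label{eq:expgamma}
\Gamma(k)\le(1+o(1))\,\OPT(B,\infty).
\end{equation}
Fix a genie-aided policy and its random choices, and assume (G1).

\noindent{\bf Step 1}: Growth. We use an isoperimetric argument, as in \cite{abk}. Let $Y_t$ be the set of nodes that have become infectious by day $t$, and let $y=\min\{|Y_t|,N-|Y_t|\}$. Suppose that $t+2L\le2T_0$ and $y\ge k_0$. At least $\phi y$ edges leave $Y_t$. At most $\Delta B(2T_0+1)\le\phi y/2$ of them start at a node isolated by day $2T_0$. The outer ends of the others are infectious by day $t+2L$. Hence
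\[
|Y_{t+2L}|\ge|Y_t|+\frac{\phi y}{2\Delta}.
\]
At this rate, $|Y_t|$ passes $N/2$ within $4\Delta\ln N/\phi+1$ periods of $2L$ days. The size of its complement then drops below $k_0$ within $2\Delta\ln N/\phi+1$ more periods. So if $|Y_t|\ge k_0$ for some $t\le T_0$, then $C>N-k_0$. Without control, the same bound holds for every $y\ge1$, and it shows that $A(T_0)=V$.

\noindent{\bf Step 2}: Comparison. Let $X$ be the set of nodes in the default schedule on days $0,\dots,T_0$, or any single node if there are none. Then $|X|\le k$ and $t_X\le T_0$, and nobody is isolated before day $t_X$. Put $I=I(t_X-1)$.

If $|I|\le k$, then $m_k(I)=|I|\le C$. Otherwise $k<N$, and \eqref{eq:speed} gives $|A(t_X-1)|\ge|I|/(\Delta+1)\ge k_0$. By Step 1,
\[
C>N-k_0\ge(1-\epsilon)N\ge(1-\epsilon)m_k(I).
\]
The failure of (G1) contributes $O(1/N)$ to the expectation of $m_k(I)$. This proves \eqref{eq:expgamma}.\qed

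\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

(i) Let $k=\lfloor B/\Lambda_0\rfloor$. Run Algorithm~\ref{alg:policy} with a uniformly random set $X$ of $k$ nodes. Order the nodes by $\tau(o,\cdot)$, breaking ties independently of $X$. Let $\nu$ be the number of nodes that precede the first sentinel. Then
\[
\E[\nu]\le N/k,\qquad\Pr(\nu>2N\ln N/k)\le N^{-2}.
\]
By \eqref{eq:speed}, $|I(t_X-1)|\le1+(\Delta+1)\nu$. When $\nu\le2N\ln N/k$, this is at most $k$, because $k\ge\Lambda_0\sqrt N-1$. In that case $m_k(I(t_X-1))=|I(t_X-1)|$. Proposition~\ref{prop:cordon} now gives
\[
\E[C]\le(1+\epsilon)\big(1+(\Delta+1)N/k\big)+O(1/N)\le\Lambda N/B .
\]

(ii) Take $k=B(\ln N)^{O(1)}$ as in \eqref{eq:expgamma}. For $a>0$, the probability that $|A(\tau(o,x))|\le a$ does not depend on $x$, by transitivity. In each realization at most $a$ nodes $x$ have this property, so the probability is at most $a/N$. Since $A(t_X)\subseteq I(t_X-1)$, every $X$ with $|X|\le k$ satisfies
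\[
\Pr\big(|I(t_X-1)|\le a\big)\le ka/N .
\]
The choice $a=N/(2k)$ gives $\Gamma(k)\ge N/(4k)$, and the first claim follows from \eqref{eq:expgamma}.

For the second claim, take $a=\Delta k/\phi$. A set with $|\partial S|\le k$ has $\min\{|S|,N-|S|\}\le a$. So $|I|>a$ implies $m_k(I)\ge N-a$. Thus $\Gamma(k)\ge(1-ka/N)(N-a)$, which is $(1-o(1))N$ when $B\le\sqrt N/\Lambda$.\qed

\section{Proof of Theorem~\ref{thm:exploit}}\label{app:exploit}

Take a $3$-regular vertex-transitive graph with $n$ nodes and diameter $O(\ln n)$, such as the cube-connected cycles. Let $G$ consist of $K=\lceil\ln^2n\rceil$ disjoint copies. The source lies in copy $i$ with probability $\pi_i\le2/K$, where the $\pi_i$ are positive and distinct, and it is uniform within its copy.

Suppose that all results before day $t$ were negative. By symmetry, every node of a copy $i$ that has not yet been tested has reward $\pi_i\sigma_t$, where $\sigma_t$ does not depend on $i$. Also $\sigma_t>0$, since with $\beta<1$ the node may be the source and may have infected nobody so far. As $B\le n$, the only untested copy that can receive tests on day $t$ is the one with the largest $\pi_i$.

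So the default schedule enters at most one new copy a day. By (G2), with probability $1-o(1)$ an uncontrolled outbreak fills its copy within $O(\ln n)$ days. The copies entered during those days have total prior probability $O(1/\ln n)$. Hence $C=n$ with probability $1-o(1)$.\qed

\section{Proof of Theorem~\ref{thm:genie}}\label{app:genie}

In this appendix and the next, all trees are complete binary trees. Under deterministic spread, the infection crosses one edge a day unless the sending node is isolated on its first infectious day.

\noindent{\bf Step 1}: Construction. Let $q$ be a large power of two. Put $h=2\log_2q$, $t_1=8q+2h+1$ and $t_2=t_1+h+1$.

A \emph{switch} consists of $q^2+1$ trees of depth $h$. Each pair of trees is joined by one edge between two leaves, and each leaf is used once. The roots are called terminals. Any two terminals are at distance exactly $2h+1$, and every node of the switch is within distance $3h+1$ of each terminal.

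A \emph{district} is a switch with the following attachments. From each of $q^2$ terminals, a \emph{road} of length $4q+t_2$ leads to the root of its own \emph{city}, a tree of depth $h_c=\lceil10/\delta\rceil\log_2q$. The node of each road at distance $4q$ from the terminal is a candidate source. From the last terminal, a \emph{stem} of length $4q$ leads to a leaf of a \emph{hub}, which is not counted as part of the district. A hub is a tree of depth $h$ whose leaves serve $q^2$ different districts.

The network has $q$ hubs, and hence $q^3$ districts. The source is uniform among the $q^5$ candidates. We have $N=\Theta(q^{5}2^{h_c})$. For large $q$, a city has at least $N^{1-\delta}$ nodes, and $q^4=o(N^\delta)$. Set $B=q$ and $T=11q$.

\noindent{\bf Step 2}: With the genie. The infection reaches a hub leaf on day $t_1$ and the hub root on day $t_1+h$. On the latter day, test the $q$ hub roots. On the next day, $t_2$, the infection reaches the root of the source's city. Isolate that root.

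By day $t_1+2h$, what remains is at most $2q^2$ fronts, moving along the other roads of the district and the other stems of the hub. None of them reaches a city or a new switch by day $t_1+4q$. Isolate $q$ fronts a day for the next $2q$ days. This ends before day $T$, with $O(q^4)$ nodes infected.

\noindent{\bf Step 3}: Without the genie. Fix the random choices of an ordinary policy with $BT/\ln^2N=O(q^2/\ln^2N)$ tests a day. Before day $t_1$, the infection stays in the source's district, and the default schedule makes $o(q^3)$ tests. So with probability $1-o(1)$ that district is not tested before day $t_1$.

In that case, the infectious set on day $t_1$ consists of the whole switch, the stem with its hub leaf, the first $4q$ nodes of every other road, and a longer segment of the source's road. This last road can no longer affect anything except its own city, since its terminal is already infected.

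Define a \emph{reference run}, which starts on day $t_1$ from the same state, except that the source's road looks like all the others. It depends on the district, but not on which of its $q^2$ candidates is the source. On days $t_1,\dots,t_2+h_c$ it makes $O(q^2/\ln N)$ tests. So with probability $1-o(1)$ it tests no node of the source's road or city. The real run then makes the same tests and sees the same results, and the whole city is infected.\qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from the following problem. Given a graph $G_0$ of maximum degree $3$ and nonadjacent nodes $x,y$ of degree $2$, is there an induced cycle through $x$ and $y$? L\'ev\^eque, Lin, Maffray and Trotignon \cite[Section 2.4]{llmt} proved it NP-complete, extending a construction of Bienstock \cite{bienstock}. Let $n$ be the number of nodes of $G_0$, which we may assume to be large.

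\noindent{\bf Step 1}: The gadget. Let $u,v$ be the neighbors of $x$. Obtain $G_0(D)$ by deleting $x$ and replacing $y$ by a path of $D$ nodes.
\begin{itemize}
\item In a no-instance, every induced $u$--$v$ path in $G_0(D)$ avoids the new path, and so has fewer than $n$ edges.
\item In a yes-instance, some induced $u$--$v$ path traverses the new path and has $D+e$ edges, where $e<n$ does not depend on $D$.
\end{itemize}
Under deterministic spread, every chain of transmissions is an induced path whose nodes become infectious on consecutive days. Indeed, a node that transmits at all infects all its susceptible neighbors on its first infectious day.

\noindent{\bf Step 2}: Construction. Let $K$ be the least power of two with $K\ge n^{3/\delta}$. Put
\[
R=K^4,\quad h=\log_2(2KR),\quad s_j=h+K+2nj,\quad T_1=s_{K+1},\quad T=T_1+2n(K+1).
\]
Then $T\le10nK\le K^2/2$. The network consists of $K$ disjoint districts. A district has a \emph{launch tree} of depth $h$, and the source is uniform among the $K$ launch roots. It also has $K$ \emph{branches}. Branch $j$ has three parts.
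\begin{itemize}
\item A \emph{city}, which is a tree of depth $h_c=\lceil10/\delta\rceil\log_2K$. Its root is the \emph{gate} $z_j$.
\item $R$ \emph{main roads}. These are disjoint paths from leaves of the launch tree to the $R$ leaves of a \emph{merge tree}, whose root is adjacent to $z_j$. Their lengths make each such route from the launch root to $z_j$ have exactly $T$ edges.
\item A \emph{side road}. This is a path from a leaf of the launch tree to the node $u$ of a copy of $G_0(2nj)$, together with a path of length $T_1-s_j$ from its node $v$ to $z_j$. The route from the launch root to $u$ has $s_j$ edges.
\end{itemize}
Different roads start at different leaves. The maximum degree is $4$, and $N=\Theta(K^22^{h_c})$ is polynomial in $n$. Each district has $O(K^7)=o(N^\delta)$ nodes outside its cities. Half of its cities together have more than $N^{1-\delta}$ nodes.

\noindent{\bf Step 3}: Yes-instances. On days $0,\dots,K-1$, test the launch roots one by one. This either isolates the source on day $0$, or identifies its district before day $s_1$ without affecting the spread.

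In each gadget of that district, confine the infection to the long induced path, by isolating each neighbor outside the path on its first infectious day. In gadget $j$ this takes at most one test a day, and only during the windows $(s_j,s_j+n]$ and $(s_j+2nj,s_j+2nj+n]$. The first windows are disjoint for different $j$, and so are the second. Two tests a day therefore suffice.

The gate $z_j$ becomes infectious on day $T_1+2nj+e<T$. These days are distinct, so a third test isolates each gate in time. No city is entered beyond its gate, and $C\le N^\delta$.

\noindent{\bf Step 4}: No-instances. Consider an ordinary policy with $T^{1-\delta}$ tests a day. By the choice of $K$, it makes $o(K)$ tests in any $O(n+\ln K)$ days. So with probability $1-o(1)$ it does not test the source's district on days $0,\dots,h$, and the whole launch tree is infected and transmits. Assume this happens.

Fewer than $R$ tests are made by day $T$. So each branch has a main road that is untested up to that day. Moreover, all but $o(K)$ branches receive no test during the windows
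\[
[T_1,\ T_1+n+h_c]\qquad\text{and}\qquad[T-1-\log_2R,\ T+h_c].
\]
Fix such a branch. If its gate is first reached through the side road, then by Step 1 this happens on a day in $[T_1,T_1+n)$. Otherwise no node of the merge tree is infectious before the second window, so none of them is isolated by day $T$. The untested main road then brings the infection to the gate on day $T$.

In both cases, no node of the city is infectious before the gate is. The branch is not tested on that day or during the next $h_c$ days. So the whole city is infected by day $T+h_c\le2T$. This proves (ii).

\noindent{\bf Step 5}: The consequence. Suppose that a polynomial-time policy with $BT^{1-2\delta}N^{o(1)}$ tests a day were within a factor $1+o(1)$ of the best ordinary policy with $B$ tests a day for $T$ days. Apply it with $B=3$. Since $T$ is a positive power of $N$, it uses at most $T^{1-\delta}$ tests a day. Simulate it for $2T$ days. In case (i), Markov's inequality shows that fewer than $N^{1-\delta}$ nodes are infected with probability $1-o(1)$, because $\delta<1/2$. In case (ii), the opposite holds with probability $1-o(1)$. This decides an NP-complete problem in randomized polynomial time.\qed

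\end{document}
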